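# The Law of the Eigenbasis Transform in High Dimensional Linear Models: From Sparsity to Gaussianity

Claude

*Autonomous unpublished manuscript*

## Abstract

To estimate a linear functional $\beta^\top x$ without assuming that $\beta$ is sparse, Zhao, Zhou and Liu (2024) rotate the data into the eigenbasis of the Gram matrix with the direction $x$ removed. We ask for the joint distribution of the rotated data. For Gaussian predictors with a general covariance and a fixed $\beta$, we show that the $n$ rotated observations are, given the Gram matrix, approximately independent Gaussian vectors with explicit covariances. The Kullback–Leibler divergence for the entire sample is $O\{(n/d_x)^2\}$, where $d_x$ is the stable rank of the covariance with $x$ removed. A lower bound, valid for every covariance, shows that $n=o(d_x)$ is necessary for a Gaussian approximation that is uniform in $\beta$. Earlier Gaussian limits for non-isotropic designs concern a fixed number of eigenvectors, or averages over the spectrum. As applications, we show that the eigenbasis estimator reduces to marginal regression in this regime, and we find the exact asymptotic error of testing between two regression models whose orientation is unknown.

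**Keywords:** Correlated predictors, eigenvalue sparsity, linear functional, sample eigenvectors, total variation

## 1 Introduction

High dimensional linear models are often analyzed in the eigenbasis of a Gram matrix. When the predictors or the coefficients are isotropic, the rotated responses have variances that are affine in the eigenvalues. This fact underlies several methods for non-sparse regression (Dicker and Erdogdu, 2016; Janson et al., 2017). Much less is known when the predictors are correlated and the coefficients are fixed.

Zhao, Zhou and Liu (2024), hereafter ZZL, use such a rotation to estimate $\gamma_x=\beta^\top x$. Their basis $\Gamma_{\rm eg}$ consists of the eigenvectors of $\mathbf XQ_x\mathbf X^\top$, where $Q_x$ projects out $x$. The transformed model has one parameter of interest and an $n$-dimensional nuisance vector $\theta$. They bound the sparsity of $\theta$ through the decay of the sample eigenvalues. For random designs they obtain explicit results for covariances of exactly or approximately low rank and for the identity, and they remark that no general solution is available.

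In this paper, we ask what the joint law of the transformed data is. A small example shows why this matters. Let $\Sigma=(0.5^{|i-j|})$, $x=e_1$ and $\beta=e_2$, with unit noise variance and $p/n\to\infty$. Although $\beta$ has a single nonzero entry, our results give $\|\theta\|_1\sim(2n/\pi)^{1/2}$. The eigenbasis estimator converges to $0.5$, whereas its target is $0$.

For $\Sigma=I_p$, the question is essentially answered by Diaconis and Freedman (1987): $n$ coordinates of a uniform point on the sphere in $\mathbb R^p$ are within $O(n/p)$ of a Gaussian vector in total variation. For other covariances, the sample eigenvectors in $\mathbb R^p$ are not uniformly distributed. Ledoit and Péché (2011) found the average size of their projections, Bai et al. (2007) studied smooth averages over the spectrum, and Knowles and Yin (2017) proved local laws. Gaussian limits for a fixed number of eigenvectors were obtained by Bourgade and Yau (2017) for isotropic models, by Bloemendal et al. (2016) for spiked models, and by Ding et al. (2024) for general covariances. These works allow non-Gaussian entries and $p\asymp n$, but they do not approximate the joint law of all $n$ projections, which is what likelihood arguments require. To our knowledge, no such approximation was known for general $\Sigma$. It cannot be deduced from Gaussianity of the Gram matrix, which requires $n^3=o(p)$ even when $\Sigma=I_p$ (Bubeck et al., 2016).

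Our key observation is that one can integrate by parts along explicit polynomial vector fields that leave the Gram matrix unchanged. The resulting identities close under iteration and show that the conditional score of the data is nearly linear. The iteration follows the perturbative treatment of Schwinger–Dyson equations (Collins et al., 2009). The passage from Stein identities to entropy is in the spirit of Ledoux et al. (2015).

First, we prove a dimension-free Gaussian approximation for the whole transformed sample, with covariances given by the Ledoit–Péché formula, and we show that its rate is sharp. Second, we apply it to estimation and testing. The testing result gives the exact noise level of the covariance moments on which the estimators of Kong and Valiant (2018) are based. It complements Lu (2026), who finds the minimax rate for $\gamma_x$ when $p/n$ is bounded.

Section 2 introduces the approximating law and Section 3 gives the main theorems. Applications are in Section 4, followed by a discussion in Section 5. All proofs are in the Supplementary Materials.

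**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The $L^r$ norm of a random variable is $\|\cdot\|_{L^r}$. Following ZZL, $\|v\|_{(q)}=\sum_j|v_j|^q$. The standard normal distribution function is $\Phi$, and $U_l$ is the Chebyshev polynomial of the second kind. Positive constants $c$ and $C$ may change from line to line.

## 2 A Gaussian description of the transformed model

### 2.1 The transformed model

Suppose that
$$
\mathbf Y=\mathbf X\beta+\varepsilon ,
$$
where the rows $X_1,\dots,X_n$ of $\mathbf X$ are i.i.d. $N(0,\Sigma)$ in $\mathbb R^p$, $p\ge2$, $\Sigma$ is positive definite, and $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $\mathbf X$. Fix a unit vector $x$, and let $Q_x=I_p-xx^\top$ and $G=\mathbf XQ_x\mathbf X^\top$. Write $n^{-1}G=\Gamma_{\rm eg}\operatorname{diag}(\psi_1,\dots,\psi_n)\Gamma_{\rm eg}^\top$, with $\Gamma_{\rm eg}$ a measurable function of $G$. The transformed data $a=\Gamma_{\rm eg}^\top\mathbf Xx$ and $y=\Gamma_{\rm eg}^\top\mathbf Y$ satisfy
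$$
y=\gamma_xa+\sqrt n\,\theta+\Gamma_{\rm eg}^\top\varepsilon,\qquad \theta=n^{-1/2}\Gamma_{\rm eg}^\top\mathbf XQ_x\beta .
$$
The eigenbasis estimator $(\hat\gamma_x,\hat\theta)$ of ZZL minimizes
$$
n^{-1}\|y-\gamma a-\sqrt n\,\vartheta\|^2+\lambda\left(n^{-1/2}\|a\|\,|\gamma|+\|\vartheta\|_1\right)\tag{2.1}
$$
over $(\gamma,\vartheta)$.

Let $V_0$ be the covariance matrix of $(X_i^\top x,Y_i)$, and let $S$ be its conditional covariance given $Q_xX_i$. Our only regularity condition is
$$
\kappa^{-1}I_2\preceq S\preceq V_0\preceq\kappa I_2.\tag{2.2}
$$
Since $\det S=\sigma^2/(x^\top\Sigma^{-1}x)$, it holds whenever $x^\top\Sigma x$, $x^\top\Sigma^{-1}x$, $\operatorname{var}(Y_i)$ and $\sigma^{-2}$ are bounded.

### 2.2 Construction of the covariance profile

Define
$$
\Sigma_x=\Sigma^{1/2}Q_x\Sigma^{1/2},\qquad T=\Sigma_x/\|\Sigma_x\|,\qquad d_x=\operatorname{tr}(T^2),\qquad \eta=n/d_x ,
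$$
and standardize the eigenvalues as $u_j=(n\psi_j/\|\Sigma_x\|-\operatorname{tr}T)/d_x$. On this scale, the Marchenko–Pastur equation reads
$$
\eta-ug+g^2\,d_x^{-1}\operatorname{tr}\{T^2(I_p-gT)^{-1}\}=0.\tag{2.3}
$$

**Lemma 1.** *Let $\eta\le1/8$ and $|u|<1/32$. Equation (2.3) has exactly two roots $g_\pm(u)$ in $|g|<1/2$, counted with multiplicity. For $s\in[0,1]$, the function*
$$
\varphi(u,s)=\frac1{\{1-sg_+(u)\}\{1-sg_-(u)\}}=\sum_{l\ge0}\varphi_l(u)s^l
$$
*is analytic in $u$ and lies in $[4/9,4]$ for real $u$. Moreover, $|\varphi_l(u)|\le\{C(\sqrt\eta+|u|)\}^l$. For fixed $l$ and bounded $w$, as $\eta\to0$,*
$$
\eta^{-l/2}\varphi_l(\sqrt\eta\,w)=U_l(w/2)+O(\sqrt\eta).
$$

Set $\varphi(u,s)=1$ for $|u|\ge1/32$. With $B=\Sigma^{1/2}(x,\beta)$ and $V_l=B^\top T^lB$ for $l\ge1$, define the *profile*
$$
C(u)=\sigma^2e_2e_2^\top+B^\top\varphi(u,T)B=\sum_{l\ge0}\varphi_l(u)V_l .\tag{2.4}
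$$
Inside the limiting spectrum the two roots are conjugate, and $\varphi$ is the overlap function of Ledoit and Péché (2011), up to normalization.

**Example 1.** If $\Sigma=I_p$, then $d_x=p-1$ and $\varphi(u,1)=1+u$ for $|u|<1/32$. This is the familiar affine profile.

**Example 2.** If the predictors have unit variances, eigenvalue interlacing gives $d_x\ge p/\|\Sigma\|^2-1$. Thus $\eta\to0$ whenever $\|\Sigma\|=o(\sqrt{p/n})$. When $p/n\to\infty$, this covers the autoregressive designs of ZZL with any fixed correlation.

## 3 Properties of the transformed data

Let $\mathsf P_G$ be the conditional law of $\{(a_j,y_j)\}_{j\le n}$ given $G$.

### 3.1 A Gaussian approximation for the whole sample

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, if (2.2) holds and $n\le c_0d_x$, then*
$$
E\,\mathrm{KL}\Big(\mathsf P_G\,\Big\|\,\bigotimes_{j=1}^nN\{0,C(u_j)\}\Big)\le C_\kappa\Big(\frac n{d_x}\Big)^2,
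$$
*where $C_\kappa$ depends only on $\kappa$. In particular, the expected total variation distance is $O(n/d_x)$.*

The bound is nonasymptotic and concerns all $2n$ coordinates together. It requires no limiting spectrum, no spectral gaps and no bound on the condition number of $\Sigma$. The vector $\beta$ may be sparse, dense, or aligned with an eigenvector of $\Sigma$.

**Remark 1.** By Lemma 1, $C(u_j)=V_0+u_jV_1+O_p(\eta)$ uniformly in $j$. An affine profile is therefore accurate in total variation when $n^3=o(d_x^2)$, even for correlated predictors and fixed coefficients. The full profile extends this range to $n=o(d_x)$.

### 3.2 Sharpness of the approximation

**Theorem 2.** *For every $n$, $\Sigma$ and $x$, there is a $\beta$ with $\gamma_x=0$ and $\beta^\top\Sigma\beta=1/2$ such that the following holds when $\sigma^2=1/2$. For every Gaussian law $\mathsf Q_G$ on $\mathbb R^{2n}$ whose mean and covariance are measurable functions of $G$,*
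$$
\{E\,\mathrm{KL}(\mathsf P_G\|\mathsf Q_G)\}^{1/2}\ge c\min(1,n/d_x)-C/n,
$$
*where $c$ and $C$ are absolute constants.*

Suppose that $n\to\infty$ with $x^\top\Sigma x$ and $x^\top\Sigma^{-1}x$ bounded. Then the transformed model is asymptotically conditionally Gaussian in relative entropy, uniformly over signals of bounded variance, if and only if $n/d_x\to0$. The rate in Theorem 1 is attained for every such covariance with $n/c_0\le d_x\le cn^2$.

## 4 Results for estimation and testing

In this section $n\to\infty$, $\eta\to0$, and $\kappa$ is fixed.

### 4.1 Sparsity of $\theta$ and properties of $\hat\gamma_x$

**Corollary 1.** *Let $v=\beta^\top Q_x\Sigma Q_x\beta>0$ and $\xi\sim N(0,1)$. For every fixed $q\in(0,1]$,*
$$
\frac{\|\theta\|_{(q)}}{v^{q/2}n^{1-q/2}}\to_pE|\xi|^q,\qquad \frac{\|\theta\|_\infty}{\sqrt{2v\log n/n}}\to_p1 .
$$

Thus the order $n^{1-q/2}$, which ZZL give as a trivial upper bound in their (3.1), is the exact order in this regime. Sparsity of $\beta$ does not reduce it.

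Let $\gamma^\circ=x^\top\Sigma\beta/(x^\top\Sigma x)$ be the slope of the marginal regression of $Y_i$ on $X_i^\top x$, and let $v^\circ$ be its residual variance.

**Proposition 1.** *Assume (2.2). For any deterministic positive $\lambda\to0$, the minimizer of (2.1) satisfies*
$$
\hat\gamma_x=\gamma^\circ+O_p(\sqrt\eta+n^{-1/2}+\lambda).
$$
*If also $\lambda\ge(2+\epsilon)\sqrt{2v^\circ\log n/n}$ for a fixed $\epsilon>0$, then with probability tending to one $\hat\theta=0$, and $\hat\gamma_x$ equals the soft-thresholded slope of $\mathbf Y$ on $\mathbf Xx$.*

Hence $\hat\gamma_x$ is consistent in this regime if and only if $x^\top\Sigma Q_x\beta\to0$. In particular it is consistent for $\Sigma=I_p$, where the bound in Remark 5 of ZZL diverges. For the correlated design in Section 1 it is inconsistent.

### 4.2 Testing when the orientation is unknown

For an orthogonal matrix $O$ with $Ox=x$, the map $(\Sigma,\beta,\sigma)\mapsto(O\Sigma O^\top,O\beta,\sigma)$ preserves $\gamma_x$. We call the set of all such images an *orbit*. Consider two parameter sequences, the second marked by primes. Let $R_n$ be the smallest possible sum of the maximal type I and type II errors for testing one orbit against the other from the full data $(\mathbf X,\mathbf Y)$.

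**Theorem 3.** *Suppose that both sequences satisfy (2.2), that $\Sigma_x$ and $\Sigma_x'$ have the same eigenvalues, and that $d_x\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$. If*
$$
\frac n2\sum_{l\ge0}\eta^l\,\big\|V_0^{-1/2}(V_l-V_l')V_0^{-1/2}\big\|_F^2\to J<\infty,
$$
*then $R_n\to2\Phi(-\sqrt J/2)$.*

For these comparisons, the data behave like independent Gaussian measurements of $V_0,V_1,\dots$, where the $l$th has noise variance of order $d_x^l/n^{l+1}$. A fixed difference in the $l$th moment becomes detectable at $n\asymp d_x^{l/(l+1)}$, and Theorem 3 gives the exact error at each of these thresholds.

## 5 Discussion

When the stable rank is much larger than the sample size, the eigenbasis turns the regression into a Gaussian sequence model. The nuisance vector is then non-sparse, and the dependence among the predictors appears through a smooth covariance profile. This suggests fitting the profile instead of penalizing individual coordinates.

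Our proofs use Gaussian predictors in an essential way. Designs with a few dominant eigenvalues are excluded, as Theorem 2 requires. We have not determined whether the approximation holds for such designs after the leading coordinates are removed.

# Supplementary Materials

## A Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** The function $r(g)=d_x^{-1}\operatorname{tr}\{T^2(I-gT)^{-1}\}$ is an average of terms $(1-sg)^{-1}$ with $s\in[0,1]$. Hence $\operatorname{Re}r(g)\ge2/3$ for $|g|\le1/2$. On $|g|=1/2$ we have $|g^2r(g)|\ge1/6>|\eta-ug|$, so Rouché's theorem gives exactly two roots.

Symmetric functions of the roots are given by contour integrals and are therefore analytic in $u$. For real $u$ the roots are real or conjugate, which gives the range of $\varphi$. Each root satisfies $\frac23|g|^2\le\eta+|u||g|$, which gives the bound on $\varphi_l$.

Finally, put $u=\sqrt\eta\,w$ and $g=\sqrt\eta\,h$. The equation becomes $1-wh+h^2\{1+O(\sqrt\eta)\}=0$ on compact sets. By the same contour integrals, the two rescaled roots have sum $w+O(\sqrt\eta)$ and product $1+O(\sqrt\eta)$. The last claim follows from $\sum_lU_l(w/2)s^l=(1-ws+s^2)^{-1}$. ∎

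We derive Theorem 1 from the following statement.

**Proposition A.1.** *Let $Z\in\mathbb R^{n\times p}$ and $E_1,E_2\in\mathbb R^{n\times m}$, $m\le2$, be independent standard Gaussian matrices. Let $T\succeq0$ with $\|T\|=1$, $d=\operatorname{tr}T^2$ and $\eta=n/d\le c_0$. For a fixed $\Pi\in\mathbb R^{p\times m}$, put $W=Z\Pi+E_1+E_2$. Let $\Gamma$ and $u_1,\dots,u_n$ be the eigenvectors and eigenvalues of $D_1=d^{-1}\{ZTZ^\top-(\operatorname{tr}T)I\}$. Then*
$$
E\,\mathrm{KL}\Big(\mathcal L(\Gamma^\top W\mid D_1)\,\Big\|\,\bigotimes_jN\{0,2I_m+\Pi^\top\varphi(u_j,T)\Pi\}\Big)\le C\eta^2,
$$
*where $C$ depends only on an upper bound for $\|\Pi\|$.*

**Proof of Theorem 1.** Write $\mathbf X=Z\Sigma^{1/2}$, so that $G=Z\Sigma_xZ^\top$, and let $P$ project onto the range of $T$. The matrix $(\mathbf Xx,\mathbf Y)-ZPB$ has i.i.d. $N(0,S)$ rows and is independent of $ZP$, which determines $G$. Multiply the data on the right by $\sqrt2S^{-1/2}$ and apply Proposition A.1 with $\Pi=\sqrt2PBS^{-1/2}$, for which $\|\Pi\|^2\le2\kappa^2$. Since $\varphi(u,0)=1$, transforming back gives (2.4). The total variation bound is Pinsker's inequality. ∎

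The rest of this section proves Proposition A.1. We may take $T=\operatorname{diag}(s_1,\dots,s_p)$. Let $z_i$ be the columns of $Z$.

### A.1 Words and their traces

For $k\ge1$, define
$$
t_k=d^{-1}\operatorname{tr}T^k,\qquad K_k=d^{-1}ZT^kZ^\top=t_kI+D_k .
$$
Then $t_2=1$ and $t_k\le1$ for $k\ge2$. For a unit vector $e$, the variable $e^\top D_ke$ is a centered weighted chi-squared sum. Its weights are at most $1/d$ and their squares sum to at most $1/d$. Bernstein's inequality and a $1/4$-net of the sphere give
$$
\big\|\,\|D_k\|\,\big\|_{L^r}\le C\Big\{\sqrt{(n+r)/d}+(n+r)/d\Big\}.\tag{A.1}
$$

A *word* $w$ of length $\ell(w)$ is a product of letters $D_k$; the empty word is $1$. We regard words both as formal monomials and as random matrices. Put $L=\lceil\log_2d\rceil$, and call a word *short* if its length is at most $2L+2$. Since $d\ge1/c_0$, (A.1) and Hölder's inequality show that, for small $c_0$ and every short word,
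$$
\big\|\,\|w\|\,\big\|_{L^{16}}\le256^{-\ell(w)},\qquad \Pr(\|D_1\|\ge1/32)\le e^{-cd}.\tag{A.2}
$$
Below, a sum over $w=w_1D_lw_2$ runs over the positions of the letters of $w$.

For an integer $N$, the *$N$-fold system* replaces $(n,T)$ by $(Nn,T\otimes I_N)$. It has the same $\eta$ and the same $t_k$.

**Lemma A.1.** *There is a linear functional $\tau$ on formal polynomials, determined by $\eta$ and $(t_k)_{k\ge2}$, such that $|\tau(w)|\le256^{-\ell(w)}$ for all words. For short words,*
$$
\|n^{-1}\operatorname{tr}w-\tau(w)\|_{L^4}\le Cn^{-1/2}64^{-\ell(w)} .
$$

*Proof.* The gradient of $n^{-1}\operatorname{tr}w$ in $Z$ has Frobenius norm at most
$$
\frac{2\|ZT\|_F}{nd}\sum_{w=w_1D_lw_2}\|w_1\|\|w_2\|.\tag{A.3}
$$
Let $\tau_n(w)=n^{-1}E\operatorname{tr}w$. The Gaussian Poincaré inequality in $L^4$ gives $\|n^{-1}\operatorname{tr}w-\tau_n(w)\|_{L^4}\le C(nd)^{-1/2}128^{-\ell(w)}$.

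Gaussian integration by parts in the columns $z_i$ gives
$$
E\operatorname{tr}(D_kw)=\frac1d\sum_{w=w_1D_lw_2}E\left\{\operatorname{tr}(w_1K_{k+l})\operatorname{tr}w_2+\operatorname{tr}(w_1w_2^\top K_{k+l})\right\}.\tag{A.4}
$$
Consequently,
$$
\tau_n(D_kw)=\eta\sum_{w=w_1D_lw_2}\tau_n(w_1K_{k+l})\,\tau_n(w_2)+O(n^{-1}64^{-\ell(w)}).
$$
Define $\tau$ by $\tau(1)=1$ and this recursion without its error term. By induction on the length, $\tau(w)$ is the limit of the expected normalized trace in the $N$-fold system. So (A.2) gives the bound on $\tau$.

Let $\Delta$ be the supremum of $64^{\ell(w)}|\tau_n(w)-\tau(w)|$ over short words; it is finite. When the two recursions are subtracted, each position contributes at most
$$
2\eta\Delta\left\{64^{-\ell(w_1)}256^{-\ell(w_2)}+256^{-\ell(w_1)}64^{-\ell(w_2)}\right\}.
$$
The sum over positions is geometric, so $\Delta\le C\eta\Delta+C/n$. Hence $\Delta\le C/n$ for small $c_0$. ∎

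### A.2 Integration by parts given the Gram matrix

Let $\partial_{ji}$ be the derivative in $Z$ along the vector field
$$
\mathcal V_{ji}=K_2e_je_i^\top-d^{-1}s_iz_ie_j^\top ZT .
$$
Direct computation gives
$$
\partial_{ji}D_l=d^{-1}(J_{il}e_jz_i^\top+z_ie_j^\top J_{il}),\qquad J_{il}=s_i^lK_2-s_iK_{l+1}.\tag{A.5}
$$
In particular, $\partial_{ji}D_1=0$. Define
$$
H=K_2Z-D_1ZT-d^{-1}ZT^2,\qquad \Lambda(E)=K_2E\Pi^\top-d^{-1}ZT\Pi E^\top ZT ,
$$
and the $\sigma$-fields $\mathcal F_1=\sigma(D_1,Z\Pi+E_1)$ and $\mathcal F_2=\sigma(D_1,W)$.

**Lemma A.2.** *For every polynomial $f(Z)$ and $b\in\{1,2\}$,*
$$
E\left[\{H-\Lambda(E_b)\}_{ji}\,f-\partial_{ji}f\mid\mathcal F_b\right]=0 .
$$

*Proof.* We have $\langle Z,\mathcal V_{ji}\rangle=(K_2Z-K_1ZT)_{ji}$. The Euclidean divergence of $K_2e_je_i^\top$ is $(n+1)d^{-1}s_i^2Z_{ji}$, and that of $d^{-1}s_iz_ie_j^\top ZT$ is $(nd^{-1}s_i^2+t_1s_i)Z_{ji}$. Thus $\langle Z,\mathcal V_{ji}\rangle-\operatorname{div}\mathcal V_{ji}=H_{ji}$.

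Let $F$ be a smooth compactly supported function of the two variables that generate $\mathcal F_b$, and let $\nabla F$ be its gradient in the second. Since $\partial_{ji}D_1=0$, Gaussian integration by parts in $Z$ gives
$$
E(H_{ji}fF)=E(F\,\partial_{ji}f)+E\{f\langle\nabla F,\mathcal V_{ji}\Pi\rangle\}.
$$
Integration by parts in $E_b$ turns the last term into $E\{fF\langle E_b,\mathcal V_{ji}\Pi\rangle\}$. Finally, $\langle E_b,\mathcal V_{ji}\Pi\rangle=\Lambda(E_b)_{ji}$. ∎

We write $A\equiv_bA'+O(\delta)$ to mean $E\|E(A-A'\mid\mathcal F_b)\|_F^2\le C\delta^2$.

### A.3 Two recursions

Give $D_1$ the weight $1/32$, every other letter the weight $1/8$, and an additional commuting variable $s$ the weight $1$. The weight $|w|$ of a monomial is the product of the weights of its factors. The norm $|P|$ of a formal polynomial is the corresponding weighted $\ell_1$ norm. Note that $\{1+\ell(w)\}64^{-\ell(w)}\le|w|$.

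**The vector recursion.** Fix $h\in\mathbb R^p$ and a word $w$ of length at most $L$. Apply Lemma A.2 entrywise with $b=2$ and $f=h_iwe_j$, and sum over $i$ and $j$. By (A.5),
$$
wHh\equiv_2w\Lambda(E_2)h+\frac1d\sum_{w=w_1D_lw_2}\sum_ih_i\,w_1\left\{J_{il}w_2^\top z_i+\operatorname{tr}(J_{il}w_2)z_i\right\}.\tag{A.6}
$$
Define a linear map that commutes with multiplication by $s$ through
$$
\mathcal R_1w=w(sD_1-D_2)+\eta\sum_{w=w_1D_lw_2}\left\{s^l\tau(K_2w_2)-s\,\tau(K_{l+1}w_2)\right\}w_1 .
$$
The bound on $\tau$ makes the sum geometric in $\ell(w_2)$. Hence $|\mathcal R_1w|\le(5/32+C\eta)|w|\le|w|/4$.

Write $(ws^k)\circ Z=wZT^k$, extended linearly. Then (A.6) yields
$$
\{(w-\mathcal R_1w)\circ Z\}h\equiv_2wK_2E_2\Pi^\top h+O(\eta|w|\,\|h\|).\tag{A.7}
$$
To check the remainder, first carry out the sums over $i$. They produce vectors $ZT^kh$, whose norms are $O(\sqrt n\|h\|)$ in every fixed $L^r$. By (A.2) and Hölder's inequality, the discarded terms have the following $L^2$ norms, in units of $|w|\|h\|$:

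- The term $d^{-1}wZT^2h$ and the terms containing $w_2^\top$ are $O(\sqrt n/d)$.
- Replacing $d^{-1}\operatorname{tr}$ by $\eta\tau$ costs $O(\eta)$, by Lemma A.1.
- The term $d^{-1}wZT\Pi E_2^\top ZTh$ is $O(n/d)$. Indeed, $E_2$ is independent of $Z$, so $E_2^\top ZTh$ has order $\sqrt n\|h\|$.

Let $P=\sum_{r<L}\mathcal R_1^r1$. Then $|P|\le4/3$ and $P-\mathcal R_1P=1-\mathcal R_1^L1$, where $|\mathcal R_1^L1|\le1/d$. Write $PK_2=\sum_kP_ks^k$, with each $P_k$ free of $s$ and of degree at most $L$. Apply (A.7) to each monomial $ws^k$ of $P$, with $h$ a column of $T^k\Pi$. Summing gives
$$
Z\Pi\equiv_2\sum_kP_kE_2\,\Pi^\top T^k\Pi+O(\eta).\tag{A.8}
$$

**The matrix recursion.** Let $k\ge2$. Apply Lemma A.2 with $b=1$ and $f=d^{-1}s_i^ke_jz_i^\top w$, and sum over $i$ and $j$. We use the identities
$$
d^{-1}HT^kZ^\top=K_2K_k-D_1K_{k+1}-d^{-1}K_{k+2},
$$
$$
d^{-1}\sum_{i,j}s_i^ke_j(\partial_{ji}z_i)^\top=t_kK_2-d^{-1}K_{k+2}.
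$$
Together with (A.5), they give
$$
\begin{aligned}
(K_2D_k-D_1K_{k+1})w\equiv_1{}&\frac1d\left\{K_2E_1(ZT^k\Pi)^\top-ZT\Pi E_1^\top K_{k+1}\right\}w\\
&+\frac1d\sum_{w=w_1D_lw_2}\left\{K_2w_1^\top K_{k+l}-K_{l+1}w_1^\top K_{k+1}\right\}w_2\\
&+\frac1d\sum_{w=w_1D_lw_2}\left\{\operatorname{tr}(w_1K_{k+l})K_2-\operatorname{tr}(w_1K_{k+1})K_{l+1}\right\}w_2 .
\end{aligned}
$$
In the $L^2$ Frobenius norm, the first line on the right is $O(|w|n/d)$ and the second is $O(|w|\sqrt n/d)$. Replacing $d^{-1}\operatorname{tr}$ by $\eta\tau$ in the third costs $O(\eta|w|)$. Since $D_1$ is $\mathcal F_1$-measurable, we may multiply the identity on the left by $D_1^r$. By (A.2), these bounds then gain the factor $|D_1^r|$.

Call a word *pure* if it is a power of $D_1$. Let $\mathcal R_2$ be linear, commute with $s$, and fix the pure words. Every other word has the form $D_1^rD_kw$ with $k\ge2$, and we let $\mathcal R_2$ map it to
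$$
D_1^r\Big[(t_{k+1}D_1+D_1D_{k+1}-D_2D_k)w+\eta\sum_{w=w_1D_lw_2}\{\tau(w_1K_{k+l})K_2-\tau(w_1K_{k+1})K_{l+1}\}w_2\Big].
$$
This sum is geometric in $\ell(w_1)$. Hence every impure word $w'$ satisfies
$$
|\mathcal R_2w'|\le(1/4+1/32+1/8+C\eta)|w'|\le|w'|/2 .
$$
If its length is at most $2L$, we have also shown that
$$
w'\equiv_1\mathcal R_2w'+O(\eta|w'|).\tag{A.9}
$$

For any $Q$ in the completed weighted $\ell_1$ space, the impure part of $\mathcal R_2^rQ$ has norm at most $2^{-r}|Q|$. So $\mathcal R_2^rQ$ converges to a pure series $\bar Q$, with $|\bar Q|\le|Q|$ and $|\mathcal R_2^rQ-\bar Q|\le2^{1-r}|Q|$.

Take $Q=(\sum_{r\ge0}\mathcal R_1^r1)K_2$, and write its limit as $\bar\varphi(D_1,s)=\sum_k\bar\varphi_k(D_1)s^k$. This series depends only on $\eta$ and the $t_k$. Since $|Q-1|\le\frac43\cdot\frac98-1=\frac12$, we have $\frac12\le\bar\varphi(u,s)\le\frac32$ for $|u|<1/32$ and $s\in[0,1]$. Set $\bar\varphi(u,s)=1$ for other real $u$.

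Iterating (A.9) $L$ times on each $P_k$ gives
$$
\sum_k\big\|\,\|E(P_k\mid\mathcal F_1)-\bar\varphi_k(D_1)\|_F\,\big\|_{L^2}\le C\eta .\tag{A.10}
$$
Indeed, each step increases the length by at most one, and the errors from (A.9) form a geometric series. The truncations of the two recursions have total weight $O(1/d)$, so they contribute $O(\sqrt n/d)$. By (A.2), the event $\|D_1\|\ge1/32$ contributes $O(\sqrt n\,e^{-cd})$.

### A.4 The conditional score

The matrix $E_2$ is independent of $(Z,E_1)$, and $\mathcal F_2\subset\sigma(\mathcal F_1,E_2)$. Condition first on the larger $\sigma$-field, and use $E\|AE_2\|_F^2=m\|A\|_F^2$ for fixed $A$. Then (A.10) allows us to replace $P_k$ by $\bar\varphi_k(D_1)$ in (A.8).

Let $f$ be the conditional density of $W$ given $D_1$. It is a Gaussian convolution, so
$$
\nabla\log f(W)=-E(E_1\mid\mathcal F_2)=-E(E_2\mid\mathcal F_2).
$$
Define the operator $\mathcal CA=2A+\sum_k\bar\varphi_k(D_1)A\,\Pi^\top T^k\Pi$. In the basis $\Gamma$ it is block diagonal, with blocks $2I_m+\Pi^\top\bar\varphi(u_j,T)\Pi$. Hence $2I\preceq\mathcal C\preceq CI$.

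Taking conditional expectations in $W=Z\Pi+E_1+E_2$ gives
$$
E\|\nabla\log f(W)+\mathcal C^{-1}W\|_F^2\le C\eta^2 .
$$
By the Gaussian logarithmic Sobolev inequality (Gross, 1975), the divergence from $N(0,\mathcal C)$ is at most $\|\mathcal C\|/2$ times the relative Fisher information. This proves Proposition A.1 with $\bar\varphi$ in place of $\varphi$.

### A.5 Identification of the profile

It remains to show that $\bar\varphi(\cdot,s)=\varphi(\cdot,s)$ for each eigenvalue $s$ of $T$. Both functions are unchanged in the $N$-fold system, so we may let $N\to\infty$. Let $M_N=(Nn)^{-1}Z(T\otimes I_N)Z^\top$.

By Silverstein and Bai (1995), the spectral distribution of $M_N$ converges to a law $\mu$ whose Stieltjes transform $\mathfrak m(\zeta)=\int(\psi-\zeta)^{-1}\mu(d\psi)$ satisfies
$$
\zeta=-1/\mathfrak m+n^{-1}\operatorname{tr}\{T(I+\mathfrak mT)^{-1}\}.
$$
By Silverstein and Choi (1995), $\mathfrak m$ extends continuously to real $\psi\ne0$, where $\mu$ has density $\operatorname{Im}\mathfrak m(\psi)/\pi$. Put $u(\psi)=(n\psi-\operatorname{tr}T)/d$. By (A.1), $\mu$ is supported in $\{|u(\psi)|<1/32\}$. This set excludes zero because $\operatorname{tr}T\ge d$.

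Let $\Pi$ be a unit eigenvector of $T\otimes I_N$ with eigenvalue $s$, and fix $\zeta$ with $\operatorname{Im}\zeta>0$. The Sherman–Morrison formula and the law of large numbers for Gaussian quadratic forms give
$$
(Nn)^{-1}W^\top(M_N-\zeta)^{-1}W\to_p2\mathfrak m+\mathfrak m/(1+s\mathfrak m).
$$
Under the approximating Gaussian law, the same statistic converges to $\int\{2+\bar\varphi(u(\psi),s)\}(\psi-\zeta)^{-1}\mu(d\psi)$. By Section A.4, the divergence stays bounded as $N\to\infty$. Events of vanishing probability under the Gaussian law therefore have vanishing probability under the true law, and the two limits agree.

Stieltjes inversion now gives $\bar\varphi(u(\psi),s)=|1+s\mathfrak m(\psi)|^{-2}$ on the nonempty open set where the density is positive. On this set, $g=-\mathfrak m(\psi)$ is a nonreal root of (2.3). Dividing (2.3) by $g$ and taking imaginary parts gives
$$
\frac\eta{|g|^2}=\frac1d\sum_i\frac{s_i^2}{|1-s_ig|^2}\ge\frac1{(1+|g|)^2}.
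$$
Thus $|g|<1/2$ for small $c_0$, so $g$ and $\bar g$ are the roots in Lemma 1. The functions $\bar\varphi(\cdot,s)$ and $\varphi(\cdot,s)$ agree on an interval, and by analyticity on all of $|u|<1/32$. This completes the proof of Proposition A.1. ∎

## B Proof of Theorem 2

Let $v_1$ be a unit leading eigenvector of $T$, and take $\beta=\Sigma^{-1/2}v_1/\sqrt2$. This vector lies in the range of $Q_x$, so $\gamma_x=0$. With $z=Zv_1$, we have $\mathbf Y=z/\sqrt2+\varepsilon\sim N(0,I_n)$. Write $d=d_x$. After enlarging the constant $C$ in the theorem, we may assume that $n$ is large and that $d/n^2$ is small.

By the data processing inequality, it suffices to consider the law of $\mathbf Y$ given $G$. Its mean is zero by symmetry. Its divergence from a Gaussian law is therefore smallest for $N(0,\Omega)$, where $\Omega=E(\mathbf Y\mathbf Y^\top\mid G)$.

**Step 1: $\Omega$ is not close to the identity.** Let $\Xi=\langle\mathbf Y\mathbf Y^\top-I,D_1\rangle$. The matrix $D_1$ is the sum of $d^{-1}(zz^\top-I)$ and a centered matrix independent of $(z,\mathbf Y)$. Gaussian moment calculations give
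$$
E\Xi=\frac{n(n+1)}{2d},\qquad \operatorname{var}\Xi\le C\Big(\frac{n^3}{d^2}+\frac{n^2}d\Big),\qquad E\|D_1\|_F^2=\frac{n(n+1)}d .
$$
Also, $E(\Xi\mid G)=\langle\Omega-I,D_1\rangle$. By Chebyshev's and Markov's inequalities, with probability at least $0.8$ this inner product is at least $n^2/(4d)$ and $\|D_1\|_F^2\le20n^2/d$. On that event, the Cauchy–Schwarz inequality gives
$$
n^{-1}\|\Omega-I\|_F^2\ge\eta/320.\tag{B.1}
$$

**Step 2: comparison of characteristic functions.** Let $\omega_j$ be the eigenvalues of $\Omega$, and put $\bar\omega=n^{-1}\sum_j(\omega_j-1)=E(\|\mathbf Y\|^2/n-1\mid G)$. Then $\bar\omega\ge-1$, $E\bar\omega=0$ and $E\bar\omega^2\le2/n$.

For large $n$ and $0\le t\le2n$, the function $h(t)=\log(1+t^2/n)$ satisfies
$$
h(t)\ge h(1)+\frac{2(t-1)}{n+1}+c\min\Big\{1,\frac{(t-1)^2}n\Big\}.
$$
For $t\le\sqrt n/2$, this follows from $h''\ge c/n$. For larger $t$, use $h(t)\ge\log(5/4)$ when $t\le n^{3/4}$, and $h(t)\ge\frac12\log n$ otherwise. Hence, on $\{\bar\omega\le1\}$,
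$$
\sum_jh(\omega_j)\ge nh(1)+\frac{2n}{n+1}\bar\omega+c\min\{1,n^{-1}\|\Omega-I\|_F^2\}.\tag{B.2}
$$

Consider the expectation of $\exp\{i\|\mathbf Y\|^2/(2\sqrt n)\}$. Under the true law, its modulus is $e^{-nh(1)/4}\ge e^{-1/4}$. Under the conditionally Gaussian law, its modulus is at most $E\exp\{-\sum_jh(\omega_j)/4\}$.

We have $Ee^{-b\bar\omega}\le1+2/n$ for $0\le b\le1/2$, and $\Pr(\bar\omega>1)\le2/n$. By (B.1) and (B.2), the second modulus is therefore at most
$$
e^{-nh(1)/4}\{1-c\min(1,\eta)\}+C/n .
$$
So the two joint laws of $(G,\mathbf Y)$ are at total variation distance at least $c\min(1,\eta)-C/n$. Pinsker's inequality completes the proof. ∎

## C Proofs for Section 4

Taking $r=n$ in (A.1) shows that $\max_j|u_j|\le C\sqrt\eta$ with probability tending to one. We work on this event. By Lemma 1, $\varphi(u_j,s)=1+O(\sqrt\eta)$ uniformly in $j$ and $s$.

**Proof of Corollary 1.** Fix $\epsilon>0$ and apply Proposition A.1 with $\Pi=\epsilon^{-1}\sqrt{2/v}\,\Sigma^{1/2}Q_x\beta$. Let $e$ be an independent standard Gaussian vector. Then $\sqrt{n/v}\,\theta+\epsilon e$ is within $o(1)$ in total variation of a vector of conditionally independent centered Gaussians with variances $1+\epsilon^2+o(1)$.

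Its average $q$th absolute power thus tends to $(1+\epsilon^2)^{q/2}E|\xi|^q$, and its maximum modulus divided by $\sqrt{2\log n}$ tends to $(1+\epsilon^2)^{1/2}$. Removing $\epsilon e$ changes these quantities by at most $\epsilon^q+o_p(1)$ and $\epsilon+o_p(1)$, respectively. Now let $\epsilon\to0$. ∎

**Proof of Proposition 1.** Put $t=\lambda\sqrt n/2$ and $\chi(r)=\max\{-t,\min(r,t)\}$. After $\vartheta$ is eliminated from (2.1), $\hat\gamma_x$ minimizes a convex function with subdifferential
$$
-\sum_ja_j\chi(y_j-\gamma a_j)+t\|a\|\,\partial|\gamma| .
$$
By Theorem 1, we may work under the Gaussian law, conditionally on $G$.

Take $\gamma=\gamma^\circ+\Delta$ with $|\Delta|\le1$. By Stein's lemma, the first term has mean
$$
\sum_j\{\gamma C_{11}(u_j)-C_{12}(u_j)\}\Pr(|y_j-\gamma a_j|\le t\mid G).
$$
Each bracket equals $\Delta\,x^\top\Sigma x+O(\sqrt\eta)$, and each probability has exact order $\min(1,t)$. The standard deviation of the first term is $O\{\sqrt n\min(1,t)\}$, and the penalty term is $O_p(t\sqrt n)$.

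Let $|\Delta|$ be a large multiple of $\sqrt\eta+n^{-1/2}+\lambda$. Then every subgradient has the sign of $\Delta$, with probability arbitrarily close to one. Convexity gives the first claim.

The first claim and the Gaussian maximal inequality give
$$
\max_j|y_j-\hat\gamma_xa_j|\le\{1+o_p(1)\}\sqrt{2v^\circ\log n}.
$$
Under the additional condition on $\lambda$, this is smaller than $t$ with probability tending to one. Since $\sqrt n\,\hat\theta$ soft-thresholds these residuals at $t$, it vanishes. The problem (2.1) then reduces to a one-dimensional LASSO. ∎

**Proof of Theorem 3.** Averaging a test over the compact group $\{O:Ox=x\}$ does not increase either maximal error. An invariant test is a function of the maximal invariant $(G,\mathbf Xx,\mathbf Y)$. Hence $R_n$ is one minus the total variation distance between the two laws of $(G,a,y)$. The law of $G$ is the same under both hypotheses. By Theorem 1, we may replace the two conditional laws by their Gaussian approximations at a cost of $o(1)$.

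We next find the limiting moments of the points $u_j/\sqrt\eta$. By (A.1) and (A.3), for each fixed $r$ the variance of $\eta^{-r/2}n^{-1}\operatorname{tr}D_1^r$ tends to zero. Apply (A.4) with $k=1$ and $w=D_1^{r-1}$, and use $K_2=I+D_2$. It follows by induction that these normalized traces converge in probability to numbers $\mu_r$ with
$$
\mu_0=1,\qquad\mu_1=0,\qquad\mu_r=\sum_{i+j=r-2}\mu_i\mu_j .
$$
These are the moments of the semicircle law on $[-2,2]$, for which the polynomials $U_l(\cdot/2)$ are orthonormal.

Choose a fixed $l_0$ such that $n\eta^{l_0+1}\to0$. By Lemma 1 and the bounds $\|V_l\|,\|V_l'\|\le\kappa$, the terms with $l>l_0$ contribute $o(n^{-1/2})$ to each $C(u_j)-C'(u_j)$. They also contribute $o(1)$ to the series in the theorem. For $l,l'\le l_0$, Lemma 1 and the convergence of moments give
$$
n^{-1}\eta^{-(l+l')/2}\sum_j\varphi_l(u_j)\varphi_{l'}(u_j)\to_p\mathbf 1\{l=l'\}.
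$$

Put $\Delta_j=C(u_j)^{-1/2}\{C'(u_j)-C(u_j)\}C(u_j)^{-1/2}$. Since $C(u_j)=V_0+O(\sqrt\eta)$, the expansion (2.4) gives
$$
\tfrac12\sum_j\|\Delta_j\|_F^2\to_pJ,\qquad\max_j\|\Delta_j\|=O_p(n^{-1/2}).
$$
Given $G$, the log likelihood ratio is a sum of independent Gaussian quadratic forms. A Taylor expansion and Lyapunov's theorem show that it converges to $N(-J/2,J)$ under the first hypothesis and to $N(J/2,J)$ under the second. The smallest sum of the two errors therefore tends to $2\Phi(-\sqrt J/2)$. ∎
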